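# Sharp limits of Lagrangian-based safe optimal control for fully actuated linear systems on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian-based safe reinforcement learning requires a barrier Lyapunov function (BLF) to be non-increasing, and derives the optimal control from the gradient of the resulting value function. This paper asks when that gradient exists. We consider fully actuated linear plants with a positive-definite quadratic cost and a radial BLF on a ball. With at most two states, the gradient always exists and the Karush-Kuhn-Tucker (KKT) control law is Lipschitz and optimal. With three states, differentiability can fail. For identity weights, the outcome depends on the logarithmic norm $\mu$ of the drift matrix. The gradient exists in every dimension if $\mu\le1/\sqrt3$, and no larger constant has this property. For the same weights, the safety-filtered linear quadratic regulator is within a factor $1+\mu^2$ of the optimum. Conversely, for $n\ge4$ states and large $\mu$, there are plants on which every continuous controller obeying the BLF constraint loses a factor of at least $c_n\mu^{2-2/(n-2)}$ from some initial state. The loss is already unbounded for $n=3$.

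*Key words:* Barrier Lyapunov functions; Safe reinforcement learning; Optimal control; Value function regularity.

## 1 Introduction

Barrier Lyapunov functions (BLF) [2] and control barrier functions (CBF) [3] convert a state constraint into an inequality that is affine in the control. The Hamiltonian can be minimized under this inequality in closed form, using the Karush-Kuhn-Tucker (KKT) conditions. The authors of [4] develop this idea for CBFs and approximate the value function offline. Bandyopadhyay and Bhasin [1] impose $\dot B_f\le0$ for a BLF $B_f$, and learn the value function and the state-dependent Lagrange multiplier online. The same KKT law is the starting point of the recent design in [5].

These control laws contain the gradient of the constrained value function. Smoothness is a hypothesis of [4, Theorem 4], and differentiability is used without proof in [1, Lemma 3] and [5]. When a barrier is instead added to the cost, the corresponding assumption has been questioned [6], which is one motivation for [1]. For the BLF-constrained problem, we are not aware of a result that identifies the plants for which it holds.

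In general optimal control problems, value functions are often only semiconcave [7], and nearly optimal feedback may have to be discontinuous [8]. Smooth approximation of feedback laws in such cases is studied in [9]. For linear plants, linear feedback that prevents growth of the norm is considered in [10], and the best safe linear feedback in [11]. These works do not determine the regularity of the optimum under $\dot B_f\le0$.

We examine this question in the setting most favorable to the method: a known, fully actuated linear plant with a quadratic cost, and a ball as the safe set. The original state-constrained problem is then strictly convex and has a unique solution. The BLF constraint creates a new incentive, because a barrier level that has been given up can never be regained. It can therefore pay to excite a mode that is at rest, store the level there, and release it when another mode needs to grow. This resembles the energy tanks of passivity-based control [12], except that here the optimizer builds the tank itself. Since the tank can be charged with either sign, the value function develops a kink.

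### 1.1 Contributions

Within this setting, we prove three results. First, no kink can occur with two states, for any drift and any positive-definite weights (Theorem 1). Second, for identity weights, the exact dimension-free threshold on the logarithmic norm of the drift is $1/\sqrt3$ (Theorem 2). Third, for the same weights, the worst-case loss of continuous controllers is unbounded from three states on. Over all dimensions it grows with exponent two in the logarithmic norm, and an ordinary safety filter attains this exponent (Theorem 3).

Section 3 contains supporting lemmas. They adapt classical arguments on semiconcavity [7], on $C^1$ solutions of Hamilton-Jacobi equations [13], and on the convexity of Chebyshev sets [14].

### 1.2 Notation

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $[a]_+\triangleq\max(a,0)$. The logarithmic norm $\mu(A)$ is the largest eigenvalue of $(A+A^T)/2$. The space $H^1$ consists of the locally absolutely continuous curves on $[0,\infty)$ with $x,\dot x\in L^2$. Weak convergence in $H^1$ implies locally uniform convergence. The letters $c,C$ denote positive constants that may change between lines.

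## 2 Problem Formulation

Consider the plant $\dot x=Ax+u$, with $x,u\in\mathbb R^n$, and the cost
$$J(x)\triangleq\int_0^\infty L(x,\dot x)\,dt,\qquad L(x,v)\triangleq\tfrac12x^TQx+\tfrac12(v-Ax)^TR(v-Ax),$$
where $Q,R\succ0$. A constant input matrix $g$ satisfying [1, Assumption 2] reduces to this case on replacing $R$ by $(gR^{-1}g^T)^{-1}$. We write $P$ for the stabilizing solution of the Riccati equation. The closed-loop matrix of the unconstrained linear quadratic regulator (LQR) is $K\triangleq A-R^{-1}P$.

### 2.1 The barrier constraint

**Assumption 1.** The safe set is $\mathcal C=\{|x|\le\beta\}$, and $B_f(x)=\psi(|x|^2)$ with $\psi'>0$ on $(0,\beta^2)$.

All the barriers used for a ball in [1] have this form. The constraint $\dot B_f\le0$ becomes $x^T\dot x\le0$, which does not involve $\beta$, so we pose the problem on all of $\mathbb R^n$. A curve $x\in H^1$ is *admissible* if $|x(t)|$ is non-increasing.

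**Problem 1** (cf. [1, Problem 1]). Given $\xi\in\mathbb R^n$, minimize $J(x)$ over admissible curves with $x(0)=\xi$. The optimal value is denoted by $V(\xi)$.

For $x\ne0$ and $p\in\mathbb R^n$, the function $v\mapsto L(x,v)+p^Tv$ has a unique minimizer on $\{x^Tv\le0\}$, namely
$$w(x,p)\triangleq Ax-R^{-1}(p+\lambda x),\qquad \lambda=\lambda(x,p)\triangleq\frac{[x^TAx-x^TR^{-1}p]_+}{x^TR^{-1}x}.\tag{1}$$
It satisfies $\lambda x^Tw=0$. The KKT law of [1] is
$$u^*(x)=-R^{-1}\big[\nabla V(x)+\lambda(x,\nabla V(x))\,x\big],\qquad u^*(0)=0,\tag{2}$$
where $\lambda x$ is the term written $\lambda^*\nabla_xB_f$ in [1].

**Definition 1 (Regularity).** Problem 1 is *regular* if $V$ is differentiable everywhere.

**Definition 2 (Loss of continuous control).** A *continuous controller* is a continuous map $X:[0,\infty)\times\mathrm{Int}(\mathcal C)\to\mathbb R^n$ such that each $X(\cdot,\xi)$ is an admissible curve starting at $\xi$. The *loss* is
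$$\rho\triangleq\inf_X\ \sup_{\xi\ne0}\frac{J(X(\cdot,\xi))}{V(\xi)}.$$

By scaling, $\rho$ does not depend on $\beta$. Definition 2 covers every locally Lipschitz feedback that has finite cost and obeys $\dot B_f\le0$. The feedback may be time-varying, dynamic or adaptive, with a fixed initial internal state.

### 2.2 Existence of optimal trajectories

Let $\mathfrak g\triangleq\{aI+\Omega:a\in\mathbb R,\ \Omega^T=-\Omega\}$. For $\Xi\in\mathfrak g$, the matrix $e^\Xi$ is a scaled rotation, so it preserves admissibility. If $\xi\ne0$ and $|h|\le|\xi|/2$, a scaling and a plane rotation give $\Xi\in\mathfrak g$ with
$$e^\Xi\xi=\xi+h,\qquad\|\Xi\|\le C|h|/|\xi|,\qquad|\Xi\xi-h|\le C|h|^2/|\xi|.\tag{3}$$

**Lemma 1.** *Optimal trajectories exist, and their tails are optimal. The function $V$ is continuous, $c|\xi|^2\le V(\xi)\le C|\xi|^2$, and $V(a\xi)=a^2V(\xi)$ for all $a\in\mathbb R$.*

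**Proof.** Since $L$ is a positive-definite quadratic form, $\sqrt J$ is an equivalent norm on $H^1$. The admissible curves form a weakly sequentially closed set, which is invariant under scalar multiplication and contains $e^{-t}\xi$. This gives existence, homogeneity and the bounds. Tails are optimal because concatenation preserves admissibility. Applying $e^\Xi$ from (3) to an optimal trajectory gives $V(\xi+h)\le(1+C|h|/|\xi|)V(\xi)$. Exchanging the two points proves continuity. ∎

## 3 Lagrange multipliers without differentiability

We first construct a multiplier along each optimal trajectory, without assuming that $\nabla V$ exists.

**Lemma 2.** *Let $x$ be optimal with $x(0)\ne0$. Then $x$ never vanishes, and there is a costate $p$ such that $(x,p)$ is a $C^1$ solution of*
$$\dot x=w(x,p),\qquad\dot p=-Qx-A^T(p+\lambda x)-\lambda w(x,p),\tag{4}$$
*with $\lambda=\lambda(x,p)$. At every time,*
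$$|p|\le C|x|,\qquad p^Tx=2V(x),\qquad L(x,\dot x)+p^T\dot x=0,\tag{5}$$
$$V(x+h)\le V(x)+p^Th+C|h|^2\qquad\forall\,|h|\le|x|/2.\tag{6}$$
*For every $d\in H^1$ with $d(0)=0$, the first variation is*
$$DJ(x)d=-\int_0^\infty\lambda\,\frac{d}{dt}(x^Td)\,dt.\tag{7}$$

**Proof.** We work on the maximal interval where $x\neq0$. For a matrix $G$, let $F_t(G)\triangleq\int_t^\infty L(Gx,G\dot x)\,ds$. This is a quadratic form in $G$ with coefficients $O(|x(t)|^2)$. For $\Xi\in\mathfrak g$ we have $V(e^\Xi x(t))\le F_t(e^\Xi)$, with equality at $\Xi=0$. Hence $DF_t(I)\Xi=0$ whenever $\Xi x(t)=0$.

The map $\Xi\mapsto\Xi x$ from $\mathfrak g$ to $\mathbb R^n$ has the right inverse
$$\Xi_h\triangleq\big(hx^T-xh^T+(x^Th)I\big)/|x|^2.$$
There is therefore a unique $p(t)$ with
$$p(t)^T\Xi x(t)=DF_t(I)\Xi=\int_t^\infty(L_x^T\Xi x+L_v^T\Xi\dot x)\,ds\qquad\forall\,\Xi\in\mathfrak g.\tag{8}$$
It is locally absolutely continuous, and $|p|\le C|x|$. The choice $\Xi=I$ gives $p^Tx=2V(x)$. Expanding $F_t(e^\Xi)$ with $\Xi$ from (3) gives (6).

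If $x(t)^Tv\le0$, the curve $s\mapsto e^{s\Xi_v}x(t)$ has non-increasing norm and initial velocity $v$. Dynamic programming and (6) then give $L(x,v)+p^Tv\ge0$. By (6), the function
$$s\mapsto V(x(s))-p(t)^Tx(s)-C|x(s)-x(t)|^2$$
has a local maximum at $s=t$. Since $\frac d{dt}V(x)=-L$ almost everywhere, we get $L(x,\dot x)+p^T\dot x=0$ almost everywhere. Thus $\dot x$ is the minimizer in (1). In particular $|\dot x|\le C|x|$, so $x$ never vanishes.

We now differentiate (8) and use $p+L_v=-\lambda x$ to obtain
$$(\dot p+L_x)^T\Xi x=\lambda x^T\Xi\dot x=-\lambda\dot x^T\Xi x.$$
The last equality holds because $\Xi+\Xi^T$ is a multiple of $I$ and $\lambda x^T\dot x=0$. Hence $\dot p=-L_x-\lambda\dot x$, which is (4). The right-hand side of (4) is continuous, so $(x,p)$ is $C^1$ and (5) holds at all times. Finally, substituting for $L_x$ and $L_v$ in $\int(L_x^Td+L_v^T\dot d)\,dt$ gives (7). ∎

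The vector field in (4) is homogeneous of degree one and locally Lipschitz for $x\ne0$. Moreover, $(x,\dot x)$ determines $p$, since (1) fixes its component orthogonal to $x$ and (5) fixes the rest. Two optimal trajectories that agree on a time interval therefore coincide. Concatenation gives the following property.

**(U)** If $x$ is optimal, $t>0$ and $a\in\mathbb R$, then $a\,x(t+\cdot)$ is the only optimal trajectory from $a\,x(t)$.

**Lemma 3.** *The following are equivalent.*

**i.** *Problem 1 is regular.*

**ii.** *Each initial state has exactly one optimal trajectory.*

**iii.** *$\rho=1$.*

**iv.** *$\nabla V$ and the law (2) are well defined and globally Lipschitz, and (2) is optimal.*

**Proof.** Under (i), inequality (6) forces $p(0)=\nabla V(\xi)$. Uniqueness for (4) then gives (ii).

Under (ii), let $\xi_k\to\xi$. By continuity of $V$, every weak limit point of the optimal trajectories from $\xi_k$ is the optimal trajectory from $\xi$. The optimal trajectories thus form a continuous controller, which gives (iii).

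Assume (iii). Take $\beta=3$ and controllers $X_k$ whose worst-case ratios tend to one. Their trajectories from $|\xi|\le2$ are bounded in $H^1$, so there is a fixed $\tau>0$ with $|X_k(\tau,\xi)-\xi|\le1$. Fix a unit vector $\eta$. The map $\xi\mapsto\eta+\xi-X_k(\tau,\xi)$ sends the closed unit ball about $\eta$ into itself. Brouwer's theorem gives $\xi_k$ with $X_k(\tau,\xi_k)=\eta$. A weak limit point $x$ of these trajectories is optimal, with $|x(0)|\le2$ and $x(\tau)=\eta$.

For $\Xi=aI+\Omega\in\mathfrak g$, the arc $\tilde x(t)=e^ae^{t\Omega/\tau}x(t)$ has non-increasing norm and joins $e^ax(0)$ to $e^\Xi\eta$. Therefore
$$V(e^\Xi\eta)\ge e^{2a}V(x(0))-\int_0^\tau L(\tilde x,\dot{\tilde x})\,dt,$$
with equality at $\Xi=0$. On bounded sets of $\Xi$, the right-hand side has second derivatives bounded uniformly in $\eta$. By comparison with (6), its differential at zero is $\Xi\mapsto p(\tau)^T\Xi\eta$. Using (3), (6) and homogeneity, we find that $V$ is differentiable and
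$$|V(\eta+h)-V(\eta)-\nabla V(\eta)^Th|\le C|h|^2\qquad\forall\,\eta\neq0,\ |h|\le|\eta|/2.$$

For $\eta'$ near $\eta$ and $|h|=|\eta'-\eta|$, apply this estimate to the pairs $(\eta,\eta')$, $(\eta',\eta'+h)$ and $(\eta,\eta'+h)$. The result is $|\nabla V(\eta')-\nabla V(\eta)|\le6C|\eta'-\eta|$. Both $\nabla V$ and $u^*$ are thus locally Lipschitz away from zero. Being homogeneous of degree one, they are globally Lipschitz. Optimal trajectories have $p=\nabla V(x)$, so they are the closed-loop solutions under (2). This proves (iv), which implies (i). ∎

## 4 Regularity analysis

### 4.1 Planar systems

**Theorem 1 (Planar regularity).** *If $n\le2$, Problem 1 is regular for every $A$ and all $Q,R\succ0$.*

**Proof.** For $n=1$, the LQR trajectory is admissible and is the unique optimum. Let $n=2$, and write $x^\perp$ for $x$ rotated by $\pi/2$. Suppose that two distinct optimal trajectories $x^\pm$ start at $\xi\ne0$.

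*Step 1: they turn in opposite directions.* Their initial costates $p^\pm$ differ, and $(p^--p^+)^T\xi=0$ by (5). After relabeling, $p^--p^+$ is a positive multiple of $\xi^\perp$. The initial velocities $v^\pm$ also differ, because they determine the costates. Since the minimizer in (1) is unique,
$$0=L(\xi,v^-)+(p^-)^Tv^-<L(\xi,v^+)+(p^-)^Tv^+=(p^--p^+)^Tv^+.$$
Likewise $(p^--p^+)^Tv^-<0$. The polar angles $\varphi^\pm$, measured from $\xi$, thus satisfy $\dot\varphi^-(0)<0<\dot\varphi^+(0)$.

*Step 2: the angles are strictly monotone.* By (U), neither trajectory returns to the line $\mathbb R\xi$. Hence $0<\pm\varphi^\pm<\pi$ for $t>0$. Suppose that $x^+(t_2)=a\,x^+(t_1)$ with $0<t_1<t_2$. Then (U) gives $x^+(t_2+s)=a\,x^+(t_1+s)$ for $s\ge0$. Backward uniqueness for (4) extends this identity to $s=-t_1$, which is a return to $\mathbb R\xi$. So $\varphi^+$ is injective, and hence strictly increasing. Similarly $\varphi^-$ is strictly decreasing, and both converge.

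*Step 3: the constraint becomes inactive.* Along either trajectory, $(x,p)/|x|$ is bounded and Lipschitz in time. Thus $\dot\varphi$ is Lipschitz, and $\dot\varphi\to0$ by Barbalat's lemma. On the other hand, (5) gives $|\dot x|\ge c|x|$. Hence $x^T\dot x\ne0$ and $\lambda=0$ for large $t$. By (7) and convexity of $J$, a late tail is an unconstrained optimum, so it solves $\dot x=Kx$.

*Step 4: contradiction.* Under $\dot x=Kx$ we have $\dot\varphi=(x^\perp)^TKx/|x|^2$. By Steps 2 and 3, this quadratic form takes both signs. Modulo $\pi$, the angular equation therefore has exactly two equilibria, one attracting and one repelling, and both are eigendirections of $K$. The limits of $\varphi^\pm$ are distinct attracting equilibria, so a repelling one lies strictly between them.

It follows that one of the two trajectories is at an eigenvector of $K$ at some finite time. From there, the unique unconstrained optimum decays along a ray and is admissible. It must be the tail of that trajectory, which contradicts Step 2. Lemma 3 completes the proof. ∎

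### 4.2 A sharp dimension-free threshold

The next lemma detects when it pays to charge a mode that is at rest.

**Lemma 4.** *Take identity weights. Let $y$ be a nonzero optimal trajectory for the drift $A_1$, with multiplier $\lambda$. Suppose that a compactly supported Lipschitz curve $z$ with $z(0)=0$ satisfies*
$$\int_0^\infty\Big(\tfrac12|z|^2+\tfrac12|\dot z-A_2z|^2+\lambda z^T\dot z\Big)dt<0.\tag{9}$$
*Then Problem 1 with $A=\mathrm{diag}(A_1,A_2)$ is not regular.*

**Proof.** For small $\varepsilon>0$, let $y_\varepsilon\triangleq y\sqrt{1-\varepsilon|z|^2/|y|^2}$. The curve $(y_\varepsilon,\sqrt\varepsilon z)$ has norm $|y|$, so it is admissible. In $H^1$ we have $y_\varepsilon=y+\varepsilon d+O(\varepsilon^2)$, where $y^Td=-|z|^2/2$. By (7), the derivative of its cost at $\varepsilon=0$ is the integral in (9).

Consequently, no optimal trajectory from $(y(0),0)$ has an identically zero second block. Changing the sign of that block produces a second optimal trajectory. ∎

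The following lemma realizes a time-varying scalar gain by a constant matrix. It is a finite-dimensional version of Howland's device [15] of treating time as a spatial variable, and is proved in the Appendix.

**Lemma 5.** *Let $s:[0,\ell]\to(-\infty,\mu]$ be piecewise constant, let $\zeta:[0,\ell]\to\mathbb R$ be Lipschitz, and let $\varepsilon>0$. There exist a real square matrix $A_2$ with $\mu(A_2)\le\mu$ and a Lipschitz curve $z$ with $|z|=|\zeta|$ such that*
$$\int_0^\ell|\dot z-A_2z|^2dt\le\int_0^\ell(\dot\zeta-s\zeta)^2dt+\varepsilon.$$

**Theorem 2 (Sharp threshold).** *Let $R=I$ and $\mu\ge0$.*

**i.** *If $\mu(A)\le\mu$ and $Q\succeq\mu(A+A^T)+\mu^2I$, then Problem 1 is regular. In particular, it is regular in every dimension if $Q=I$ and $\mu(A)\le1/\sqrt3$.*

**ii.** *For $Q=I$ and every $\mu>1/\sqrt3$, there are a dimension $n$ and a matrix $A$ with $\mu(A)=\mu$ for which Problem 1 is not regular.*

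**Proof. i.** Let $x$ be a nonzero optimal trajectory. By (1) and (5),
$$\lambda=\frac{[x^TAx-2V(x)]_+}{|x|^2}\in[0,\mu].\tag{10}$$
Let $x+d$ be admissible with $d(0)=0$. Multiplying $(x+d)^T(\dot x+\dot d)\le0$ by $\lambda$ gives $-\lambda\frac d{dt}(x^Td)\ge\lambda d^T\dot d$. Put $\kappa\triangleq\mu-\lambda\in[0,\mu]$. Using (7) and $\int_0^\infty d^T\dot d\,dt=0$, we obtain
$$\begin{aligned}J(x+d)-J(x)&\ge J(d)-\int_0^\infty\kappa\,d^T\dot d\,dt\\&=\frac12\int_0^\infty\Big(d^T\big[Q-\kappa(A+A^T)-\kappa^2I\big]d+|\dot d-Ad-\kappa d|^2\Big)dt.\end{aligned}$$
The matrix in brackets is concave in $\kappa$. It is positive semi-definite at $\kappa=0$ and $\kappa=\mu$, and hence in between. If $x+d$ is also optimal, then $\dot d=(A+\kappa I)d$, so $d\equiv0$. Lemma 3 gives regularity. For $Q=I$, the hypothesis holds whenever $3\mu^2\le1$.

**ii.** Put $\nu\triangleq\sqrt{1+\mu^2}$. The assumption means that $\nu<2\mu$, so we can fix $T>0$ with $\nu\coth(\nu T)<2\mu$.

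*Step 1: a multiplier consisting of narrow spikes.* For large $\omega$, let $y$ be a nonzero optimal trajectory for
$$A_1\triangleq\begin{bmatrix}\mu&-\omega\\\omega&-\omega\end{bmatrix},\qquad\mu(A_1)=\mu.$$
In this step the constants do not depend on $\omega$. The input $u=-(\mu y_1,0)^T$ gives the closed-loop matrix $\omega\left[\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right]$, which is Hurwitz and does not increase the norm. Hence $V(\xi)\le C|\xi|^2/\omega$.

Take $\Xi$ in (8) to be the rotation by $\pi/2$. The integrand becomes $u^T(\Xi A_1-A_1\Xi)y$, so
$$|p^Ty^\perp|\le2\|A_1\|V(y)\le C|y|^2.$$
For large $\omega$, the polar angle of $y$ therefore satisfies
$$\dot\varphi=\omega-(\omega+\mu)\sin\varphi\cos\varphi-p^Ty^\perp/|y|^2\in[\omega/3,\,2\omega].$$

By (10), $\lambda=[\mu\cos^2\varphi-\omega\sin^2\varphi-2V(y)/|y|^2]_+$. This vanishes unless $\sin^2\varphi\le\mu/\omega$, a condition that holds for a time $O(\omega^{-3/2})$ in each half-turn. There are $O(\omega)$ half-turns in $[0,T+1]$. Choosing $t_1\in[T,T+1]$ with $\sin\varphi(t_1)=0$, we get
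$$\lambda(t_1)\ge\mu-C/\omega,\qquad\int_0^{t_1}\lambda\,dt\le C/\sqrt\omega.\tag{11}$$

*Step 2: slow charge and fast discharge.* For $k>0$, define
$$(\zeta,s)\triangleq\begin{cases}\big(\sinh(\nu t)/\sinh(\nu t_1),\ \mu\big),&0\le t\le t_1,\\\big((t_1+1-t)e^{-k(t-t_1)},\ -k\big),&t_1<t\le t_1+1,\end{cases}$$
and let
$$I_k\triangleq\int_0^{t_1+1}\Big(\tfrac12\zeta^2+\tfrac12(\dot\zeta-s\zeta)^2+\lambda\zeta\dot\zeta\Big)dt.$$
On $[0,t_1]$, the first two terms integrate to $\frac12(\nu\coth(\nu t_1)-\mu)$, and $0\le\zeta\dot\zeta\le2\mu$. On $[t_1,t_1+1]$, they integrate to at most $1/(2k)$. On that interval $-2\zeta\dot\zeta\,dt$ is a probability measure, which concentrates at $t_1$ as $k\to\infty$. By continuity of $\lambda$ and (11),
$$\lim_{k\to\infty}I_k\le\tfrac12\big(\nu\coth(\nu T)-2\mu\big)+C/\sqrt\omega.$$

Fix $\omega$, and then $k$, so that $I_k<0$. Lemma 5 with $\varepsilon<|I_k|$ provides $A_2$ and $z$. Extended by zero, $z$ satisfies (9), since $z^T\dot z=\zeta\dot\zeta$. Lemma 4 completes the proof. ∎

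**Remark 1.** The constant has a simple interpretation. Storing one unit of $|z|^2/2$ in a mode with growth rate $\mu$ costs about $\sqrt{1+\mu^2}-\mu$, and releasing it saves up to $\mu$. These balance at $\mu=1/\sqrt3$. For $Q=qI$ and $R=rI$, a change of time scale gives the sharp threshold $\sqrt{q/(3r)}$.

## 5 Performance analysis

We now bound the loss. For $Q=R=I$ and $\mu\geq0$, let $\rho_n(\mu)$ be the supremum of $\rho$ over all $n\times n$ matrices with $\mu(A)\le\mu$.

**Theorem 3 (Worst-case loss).**

**i.** *For all $n$, $\rho_n(\mu)\le1+\mu^2$. The minimum-norm safety filter applied to the LQR guarantees this ratio.*

**ii.** *$\rho_3(\mu)\to\infty$ as $\mu\to\infty$.*

**iii.** *For each $n\ge4$, there is $c_n>0$ such that $\rho_n(\mu)\ge c_n\mu^{2-2/(n-2)}$ for all large $\mu$.*

**Proof. i.** The filter (cf. [3]) is $u=-Px-\kappa x$, where $\kappa\triangleq[x^TKx]_+/|x|^2$. It is Lipschitz, and its trajectories have the form $\gamma(t)e^{Kt}\xi$ with $0<\gamma\le1$. Put $a\triangleq x^TPx/|x|^2>0$. If $\kappa>0$, then $\kappa+a=x^TAx/|x|^2\le\mu$. In all cases,
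$$|u|^2=|Px|^2+(2\kappa a+\kappa^2)|x|^2\le|Px|^2+\mu^2|x|^2.$$
The cost is thus at most $1+\mu^2$ times the LQR cost, and the LQR cost is at most $V(\xi)$.

**ii, iii.** Put $N\triangleq n-2$. Let $S$ be the shift $S(z_1,\dots,z_N)=(0,z_1,\dots,z_{N-1})$, so that $S=0$ if $N=1$. For $\omega,M\ge1$, consider
$$A=\omega\,\mathrm{diag}(A_0,MS),\qquad A_0\triangleq\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\tag{12}$$
which satisfies $\mu(A)\le\omega M$. Rescaling time by $\omega$ leaves $\rho$ unchanged. It replaces the data by the drift $\mathrm{diag}(A_0,MS)$ and the weights $Q=\omega^{-2}I$, $R=I$. We work with these data.

*Step 1: two cheap trajectories.* The curve $y(t)\triangleq e^{-t}(4t,1)^T$, $t\in\mathbb R$, solves $\dot y=A_0y$. It has $|y(0)|=1$ and $|y(1)|=\sqrt{17}/e>3/2$. The derivative
$$\tfrac d{dt}|y|^2=-2e^{-2t}(16t^2-16t+1)$$
is at most $-2$ for $t\le0$, at most $6$ on $[0,1]$, and negative for $t\ge1$.

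Fix $Z\ge7$. Take the compactly supported piecewise linear function that rises from $0$ to $Z$ on $[-1-Z^4,-1]$, has slope $-8/Z$ on $[-1,2]$, and then falls to zero in time $Z^4$. Let $\zeta$ be its convolution with an even, non-negative mollifier supported in $[-\frac12,\frac12]$. Then $\frac d{dt}\zeta^2$ is at most $2/Z^2$ everywhere, at most $-8$ on $[0,1]$, and non-positive for $t\ge1$. Consequently,
$$\tfrac d{dt}\big(|y|^2+\zeta^2\big)<0\ \text{ on }\mathbb R,\qquad\int\dot\zeta^2dt\le194/Z^2.$$

Choose $T$ with $\operatorname{supp}\zeta\subset(-T,T)$, and set $z_j\triangleq M^{j-N}\zeta^{(N-j)}$ for $1\le j\le N$. The input $\dot z-MSz$ has the single nonzero entry $M^{1-N}\zeta^{(N)}$. Also $|z|^2=\zeta^2+O(M^{-2})$ in $C^1$, and $z$ vanishes outside $[-T,T]$. The curves $(y,\pm z)$ therefore have decreasing norm for large $M$, and for every $M$ if $N=1$. For $s\in[-T,0]$, this gives
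$$V(y(s),\pm z(s))\le\delta\triangleq C_{Z,N}\,\omega^{-2}+\tfrac12M^{2-2N}\int\big(\zeta^{(N)}\big)^2dt.\tag{13}$$

*Step 2: a trajectory between them.* Take $\beta>b\triangleq|y(-T)|$, and let $X$ be any continuous controller. The points $\xi=(y(s),\pm z(s))$, $s\in[-T,0]$, form a path whose two halves meet at $s=-T$. Along this path, the last coordinate of $X(-s,\xi)$ is continuous. It equals $\pm\zeta(0)\neq0$ at the two ends, so it vanishes at some point.

For that point, write $(\tilde y,\tilde z)(t)\triangleq X(t-s,\xi)$ for $t\ge s$, and let $u$ be the input. Then $\tilde y(s)=y(s)$, $\tilde z_N(0)=0$ and $|\tilde z|\le b$.

*Step 3: this trajectory is expensive.* Suppose that $\|u\|_{L^2}\le1/20$. We claim that $|\tilde z(0)|\le1/4$ once $M$ exceeds a bound depending only on $N$ and $b$. For $N=1$ this holds for every $M$. For $N\geq2$, variation of constants gives
$$|e^{\tau S}\tilde z(0)|\le|\tilde z(\tau/M)|+e^\tau\sqrt{\tau/M}\le b+e^\tau\sqrt{\tau/M}\qquad\forall\,\tau\ge0.$$
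If the claim failed along a sequence $M\to\infty$, the vectors $\tilde z(0)$ would have a limit point $z_*\ne0$, with last coordinate zero and $e^{\tau S}z_*$ bounded. A bounded polynomial is constant, so $Sz_*=0$. The other coordinates of $z_*$ then vanish too, which is a contradiction.

Next, $\int_0^\infty\|e^{A_0t}\|^2dt\le\int_0^\infty e^{-2t}(2+16t^2)\,dt=5$. Hence $|\tilde y-y|\le\sqrt5/20<1/8$ at all times, and
$$|(\tilde y,\tilde z)(0)|<1+\tfrac18+\tfrac14=\tfrac32-\tfrac18<|\tilde y(1)|.$$
This violates admissibility. Thus $\|u\|_{L^2}>1/20$, the cost exceeds $1/800$, and $\rho\ge1/(800\,\delta)$.

*Step 4: choice of parameters.* For $N=1$, take $M=1$ and $\omega=\mu$. Then $\limsup_{\mu\to\infty}\delta\le97/Z^2$, and $Z$ is arbitrary, which proves (ii). For $N\ge2$, take $Z=7$, $M=\mu^{1/N}$ and $\omega=\mu^{1-1/N}$. Then $\delta\le C\mu^{-2+2/N}$, which proves (iii). ∎

**Corollary 1.** *For $Q=R=I$, let $\mu_n$ be the supremum of those $\mu$ for which every $n\times n$ matrix with $\mu(A)\le\mu$ gives a regular problem. Then*
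$$\mu_1=\mu_2=\infty>\mu_3\ge\mu_4\ge\cdots,\qquad\lim_{n\to\infty}\mu_n=1/\sqrt3.$$

**Proof.** If $\mathrm{diag}(A,0)$ gives a regular problem, symmetry forces its optimal trajectory from $(\xi,0)$ to have last coordinate zero. Every optimal trajectory for $A$ from $\xi$ then lifts to this one, so $A$ gives a regular problem. This proves monotonicity. The rest follows from Theorems 1–3 and Lemma 3. ∎

**Remark 2.** The admissible curves do not depend on $(A,Q,R)$, and a small change of these data changes $L$ by a factor uniformly close to one. Thus $\rho$ is continuous in the data, and irregular problems form an open set. For the same reason, the loss for a nonlinear plant $\dot x=Ax+o(|x|)+u$ tends to that of its linearization as $\beta\to0$.

**Remark 3.** The lower bounds concern controllers that obey $\dot B_f\le0$. They do not affect the forward invariance result of [1], which allows $B_f$ to increase during learning. They concern the optimal control problem whose solution the algorithm is designed to learn.

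## 6 Examples

### 6.1 Mobile robot in a circular field

The robot in [1] has the dynamics $\dot x=Ax+u$ in the plane, with $A$ unknown. In our normalization its weights are $Q=2I$ and $R=I$. If the mines are removed, Theorem 1 and Lemma 3 justify the KKT law for every value of the unknown parameters.

For a robot in a ball of any dimension with the same weights, Theorem 2 gives this guarantee whenever $\mu(A)\le\sqrt{2/3}$. The conclusion fails for the three-dimensional drift $\omega\,\mathrm{diag}(A_0,0)$ with large $\omega$. By (13) and Step 3 above, there are horizontal initial states from which every optimal trajectory climbs or dives. This happens although the altitude is decoupled, penalized, and already at its target.

### 6.2 Effect of appending an idle integrator

The same mechanism is present in every plant for which the constraint matters.

**Proposition 1.** *Suppose that the LQR for $(A,Q,R)$ violates the constraint, that is, $\eta^TK\eta>0$ for some $\eta$. Then, for all small $\varepsilon>0$, Problem 1 with the data $\mathrm{diag}(A,0)$, $\mathrm{diag}(Q,\varepsilon)$, $\mathrm{diag}(R,\varepsilon)$ is not regular.*

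**Proof.** Let $y(t)\triangleq e^{Kt}\eta$ and $E\triangleq|y|^2$. Since $K$ is Hurwitz, $E\to\infty$ as $t\to-\infty$. Choose a regular value of $E$ above $\sup_{t\ge0}E$, and let $t_0<0$ be the last time at which it is attained. Then $\dot E(t_0)<0$. For $t_1>t_0$ close to $t_0$, the function $m\triangleq E+(t-t_0)^2$ decreases on $[t_0,t_1]$, and $E\le E(t_1)$ after $t_1$.

Continue $m$ as $\min\{m(t_1),Ce^{-\gamma t}\}$. Here $\gamma>0$ is small and $C$ is large, so that $m$ is continuous and $Ce^{-\gamma t}\ge2E$ on $[t_0,\infty)$. Then $z\triangleq\sqrt{m-E}$ belongs to $H^1([t_0,\infty))$, and $(y,z)$ is admissible from $(y(t_0),0)$. Its cost is the LQR cost plus $O(\varepsilon)$.

Admissible curves with last coordinate zero cost at least $V(y(t_0))$. This exceeds the LQR cost, because the unique unconstrained optimum $y$ is not admissible. For small $\varepsilon$, optimal trajectories therefore use the last coordinate, and they occur in mirror pairs. ∎

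## 7 Conclusion

For fully actuated linear-quadratic problems with a radial BLF on a ball, the differentiability assumed by Lagrangian-based safe control always holds in the plane and can fail with three states. For identity weights, the dimension-free threshold on the logarithmic norm is exactly $1/\sqrt3$. Over all dimensions, no continuous controller obeying the BLF constraint improves on the worst-case exponent of the filtered LQR. We have not determined $\mu_n$ or the exact growth of $\rho_n$ for fixed $n\ge3$. Non-radial barriers and underactuated plants also remain open.

## Appendix A. Proof of Lemma 5

Extend $s$ periodically. Let $\mathcal T_m$ be the space of real $\ell$-periodic trigonometric polynomials of degree at most $m$, with the inner product of $L^2(0,\ell)$. Let $\Pi$ be the orthogonal projection onto it. In an orthonormal basis, the operator
$$A_2f\triangleq-f'+\Pi(sf)$$
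is a real matrix of size $2m+1$. Since $\langle A_2f,f\rangle=\int_0^\ell sf^2\le\mu|f|^2$, we have $\mu(A_2)\le\mu$.

Let $D_m\in\mathcal T_m$ be the Dirichlet kernel scaled to unit norm, so that $D_m^2$ is a Fejér kernel of mass one. Set $z(t)\triangleq\zeta(t)D_m(\cdot-t)$. Then $|z|=|\zeta|$, and
$$\dot z-A_2z=\Pi\Big[\big(\dot\zeta(t)-s(\cdot)\zeta(t)\big)D_m(\cdot-t)\Big].$$
Therefore
$$|\dot z-A_2z|^2\le\int_0^\ell\big(\dot\zeta(t)-s(\sigma)\zeta(t)\big)^2D_m^2(\sigma-t)\,d\sigma.$$
The right-hand side is bounded uniformly in $t$ and $m$. By Fejér's theorem, it tends to $(\dot\zeta(t)-s(t)\zeta(t))^2$ for almost every $t$. Dominated convergence gives the required inequality for large $m$. ∎
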